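# Memory Lower Bounds for Learning Rate Transfer from LoRA to Full Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a learning rate with Low-Rank Adaptation (LoRA) and reusing it for full finetuning (FFT) is attractive because LoRA needs little memory. We prove worst-case limits on this saving, for LoRA and for every other low-memory proxy. We consider one $n\times n$ layer with a convex loss, trained for $T$ steps at batch size $b$ by SignSGD or undamped Adam. A tuner makes $p$ passes over data with $s$ bits of memory and must locate a good FFT learning rate up to an arbitrary prescribed factor.

On a fixed least-squares dataset read in training order, with $T\ge5$, the tuner needs $ps=\Omega(n\min\{bT,n\})$. Up to word size, this is the cost of storing the data or of running FFT. Our main result is that fresh data does not remove the obstruction. For $b\ge n^{16}$ and $2\le T\lesssim\sqrt{n/(\log b\log n)}$, there are tasks on which every tuner with $ps\le n^2/(100T)$ needs more than $(b/n^{16})^T$ i.i.d. examples, while FFT uses $bT$. On these tasks the bound is tight up to a factor $n^{O(T)}$.

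## 1 Introduction

LoRA [1] replaces the $n^2$ trainable entries of a layer by two factors with $2nr$ entries. Chen, Villar and Hayou [2] introduced Maximal-Update Adaptation (μA) to describe how its learning rate should scale with $n$ and $r$. They found that one configuration, Init[B] with $\alpha=1$, has the same scaling $\eta=\Theta(1/n)$ as FFT. This led them to propose sweeping with LoRA on small-memory hardware and reusing the result for FFT. Their theory gives a necessary condition for this transfer and leaves sufficient conditions open.

One might hope to obtain a general guarantee by improving the proxy. One could change its initialization, its multiplier or its optimizer, extrapolate across ranks, or give it more data. A counterexample to one parametrization leaves all of these options open. We therefore ask: *how much memory does any method need in order to find the FFT learning rate?*

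The output is a single number, and only its order of magnitude matters, so the size of the trained model gives no lower bound by itself. Our contributions are as follows.

- **Fixed datasets.** For least squares with $T\ge5$ and any batch size, memory times passes must be $\Omega(n\min\{bT,n\})$ (Theorem 4.2).
- **Fresh data.** For convex tasks with large batches, and horizons up to about $\sqrt n$, a tuner with $ps\le n^2/(100T)$ needs a number of i.i.d. examples exponential in $T$ (Theorem 4.4). In particular, no tuner with $ps=o(n^2)$ and a fixed polynomial number of examples works for all polynomial-size runs.
- **A matching algorithm.** On the hard tasks, one pass with $O(nT)$ bits and $(2bn^2)^T$ examples suffices (Proposition 4.5).

The lower bounds are unconditional worst-case statements. They hold for SignSGD and for Adam with zero damping.

## 2 Related Works

**Transfer from LoRA to FFT.** The μA analysis [2] builds on the width asymptotics of Hayou, Ghosh and Yu [3]. Schulman et al. [4] give an empirical conversion rule, and Cesista et al. [5] report transfer to dense training with a spectral optimizer. These works study particular proxies. We know of no earlier lower bound that covers all low-memory proxies.

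**Transfer across width.** Yang et al. [6] introduced transfer under μP. Hayou [7] proved it for linear networks and showed that it fails under the standard parametrization. Ghosh et al. [8] and Wen et al. [9] study its speed. A narrower model is also a low-memory proxy, so our bounds apply to it.

**Memory lower bounds.** Raz [10] and Garg, Raz and Tal [11] proved exponential memory–sample tradeoffs for parity and related problems. For regression, classification and planted structures, the tradeoffs in [12, 13, 14] disappear once polynomially many examples are available. The bounds for convex optimization in [15, 16] concern algorithms with oracle access. In Theorem 4.4 the algorithm sees whole examples and can store many of them. A short SignSGD run on a convex loss reveals the answer, and yet the sample gap can be superpolynomial.

**Borrowed ideas.** Reducing set disjointness to streaming is standard [17]. Our main construction activates one block per step, like the chain functions of Nesterov [18]. Hiding a message under a key larger than the adversary's memory comes from Maurer's bounded-storage model [19]. Lemma A.3 is an extractor estimate in the spirit of [11], and expanding a branching program by degree is familiar from pseudorandomness [20]. Blanchard [16] also uses a recursion to multiply a memory penalty across levels. The new ingredient here is the induction in Proposition A.5. It handles the fact that the data reveals every key.

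## 3 Setup and Definitions

### 3.1 Layer and Loss

As in [2], one linear layer is trainable. Its width $n$ is a multiple of 4. We write $W$ for the change to the pretrained weights and measure labels relative to the pretrained output, so $W_0=0$.

**Definition 3.1 (Examples).** An example consists of an input $x\in\{\pm1\}^n$, a readout $v\in\mathbb R^n$ with $\|v\|_1\le1$, a label $y\in[-1,1]$ and an exponent $q\in\{1,2\}$. Its loss is the convex function
$$\ell(W)=|v^\top Wx-y|^q .$$
Gradients use the convention $\operatorname{sign}(0)=0$.

The readout plays the role of the linearized frozen network above the layer. FFT takes $T$ steps on batches of $b$ examples, and uses the same batches for every learning rate $\eta$. We consider two regimes.

- *Fixed dataset.* The batches are consecutive parts of a list of $bT$ examples, and $\mathcal L(\eta)$ is the average loss of $W_T$ on the list.
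- *Fresh data.* The batches are i.i.d. from a distribution $\mathcal D$, and $\mathcal L(\eta)=\mathbb E_{\mathcal D}\,\ell(W_T)$.

We write $\operatorname{gain}(\eta)=\mathcal L(0)-\mathcal L(\eta)$.

### 3.2 Tuners and Successful Transfer

**Definition 3.2 (Tuner).** A $(p,s)$-tuner reads a list of examples in order $p$ times and keeps at most $s$ bits between examples. It then outputs a rate $\hat\eta>0$. The list is the fixed dataset, or consists of $N$ i.i.d. draws from $\mathcal D$. The tuner knows its position in the list, the optimizer and all size parameters. Computation and random bits are free.

A rank-$r$ LoRA sweep at constant precision is a tuner with $s=O(nr)$, provided its record of past runs also fits in this space. Here $p$ is the number of times the data is read. Any number of runs on fresh examples counts as one pass.

**Definition 3.3 (Acceptable rate).** Let $\Lambda\ge2$. A rate $\hat\eta$ is *$\Lambda$-acceptable* if some $\eta\in[\hat\eta/\Lambda,\Lambda\hat\eta]$ satisfies
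$$\operatorname{gain}(\eta)\ge\Lambda^{-1}\sup_{\eta'>0}\operatorname{gain}(\eta').$$

This is much weaker than finding the optimum. The tolerance $\Lambda$ may grow with $n$.

## 4 Limits of Learning Rate Transfer

All proofs are in Appendix A. We make one assumption, on the optimizer used by FFT.

**Assumption 4.1 (Sign-like optimizer).** Each entry is updated by $W_t=W_{t-1}-\eta\,U_t(g_1,\dots,g_t)$, where $g_1,\dots,g_t$ are its batch gradients. Each $U_t$ is odd, and there are constants $0<c_-\le c_+$ such that:

1. $|U_t|\le c_+$.
2. $U_t(0,\dots,0,g)=c_t\operatorname{sign}(g)$ for some $c_t\ge c_-$.
3. If all $g_i\ge0$, then $U_t\ge0$. If they are all positive and within a factor 4 of one another, then $U_t\ge c_-$.

SignSGD satisfies this with $c_\pm=1$. Bias-corrected Adam with $\beta_1^2<\beta_2<1$, zero damping and $0/0=0$ also satisfies it. Cauchy–Schwarz gives $c_+=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$, and direct substitution gives $c_t\ge1-\beta_1$. Item 3 holds with constant $1/4$ because both corrected moments are weighted averages.

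### 4.1 Fixed Dataset Analysis

**Theorem 4.2 (Fixed dataset).** Under Assumption 4.1, let $T\ge5$, $b\ge1$ and $\Lambda\ge2$. Suppose a $(p,s)$-tuner outputs a $\Lambda$-acceptable rate with probability at least $2/3$ on every least-squares dataset ($q=2$) for which some rate has positive gain. Then
$$ps=\Omega\big(n\min\{bT,n\}\big),$$
with an absolute implied constant.

Substituting $s=O(nr)$ gives the following.

**Corollary 4.3 (Rank needed for transfer).** A constant-precision LoRA sweep with this guarantee has $pr=\Omega(\min\{bT,n\})$, whatever its parametrization.

**Interpretation of Corollary 4.3.**

*The trivial methods already meet the bound.* If $bT\le n$, one can store the dataset. Otherwise one can run SignSGD or Adam on the full layer, using two passes for each rate tried. Either method keeps $O(n\min\{bT,n\})$ numbers.

*Relation to μA.* The theory in [2] takes $b=1$ and fixed $T$. In that regime the whole FFT run is determined by $O(n)$ numbers, so memory is no obstacle. The necessary budget grows as soon as either $b$ or $T$ does.

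### 4.2 Fresh Data Analysis

Theorem 4.2 uses a carefully ordered dataset. One could hope that enough i.i.d. data lets a small proxy estimate whatever it needs.

**Theorem 4.4 (Fresh data).** Under Assumption 4.1, let $n$ be sufficiently large, let $\Lambda\ge2$, and suppose
$$T\ge2,\qquad b\ge n^{16},\qquad T^2\log_2b\,\log_2n\le n/100 .$$
There is a finite family of distributions with the following property. If $\mathcal D$ is drawn uniformly from the family, every $(p,s)$-tuner with
$$ps\le\frac{n^2}{100\,T}\qquad\text{and}\qquad N\le\Big(\frac b{n^{16}}\Big)^{T}$$
outputs a $\Lambda$-acceptable rate with probability at most $\frac12+O(n^{-1/2})$. The tuner's examples may include the FFT batches.

**Proposition 4.5 (Upper bounds on the same family).** Suppose also that $\Lambda$ exceeds a constant depending on $c_\pm$. On this family, an acceptable rate can be found with probability $1-o(1)$ in either of two ways:

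1. by one FFT run, which uses $bT$ examples;
2. by a one-pass tuner with $O(nT)$ bits and $(2bn^2)^T$ examples.

**Corollary 4.6 (Polynomial-size runs).** Take $b=n^{17}$, and consider tuners that succeed with probability $2/3$ on the tasks of Theorem 4.4.

- If $ps=o(n^2)$, there are horizons $T\to\infty$ for which $N=n^{\omega(1)}$ is necessary.
- If $ps\le n^{2-\zeta}$ for a fixed $\zeta\in(0,1/2)$, then $N=\exp(\Omega(n^\zeta\log n))$ is necessary at $T=\lfloor n^\zeta/100\rfloor$.

In both cases FFT uses fewer than $n^{18}$ examples. Both follow from the requirement $N>n^T$, with $T$ growing slowly in the first case.

**Interpretation of Theorem 4.4.**

*The cost of an error.* The family consists of pairs of tasks, which we call quiet and loud. On a quiet task, FFT can reduce the loss by a constant. Every rate that achieves half of the best reduction increases the loss of the loud task by $\Omega(\Lambda^4)$, by inequalities (1) and (2) below. The tuner cannot tell which task it has.

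*The mechanism.* At step $j$, FFT writes a random key into block $j$ of the layer. That key unmasks a weak signal in the data, which writes the next key. The last block decides whether the loss spikes. A small tuner cannot hold even one key. It can relearn a key whenever it needs it, but this multiplies the sample cost at every level. The theorem shows that no strategy avoids this multiplication.

## 5 Conclusion and Limitations

Convexity, bounded data and a short horizon do not suffice for learning rate transfer from any proxy whose memory times passes is $o(n^2)$. Sufficient conditions of the kind requested in [2] must use further properties of the task. A better parametrization alone cannot provide them.

The examples are constructed for this purpose and do not contradict the experiments in [2]. They use exactly zero residuals and zero Adam damping. In particular, some coordinates of the backward signal vanish, whereas [2] assumes that all have order one. Theorem 4.4 also uses the nonsmooth absolute loss and very large batches, and we have not optimized the exponent 16. It remains open whether a superpolynomial bound holds for smooth convex losses or for small batches.

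## Appendix A: Theoretical Proofs

**Purpose and scope.** Section A.1 reduces tuning to learning one hidden bit, and Section A.2 proves Theorem 4.2. Section A.3 constructs the tasks for Theorem 4.4 and follows FFT on them. Sections A.4–A.6 show that a small tuner cannot learn the bit.

### A.1 From One Hidden Bit to the Learning Rate

Let $\Gamma=C_0\Lambda^2$, where $C_0$ is large in terms of $c_\pm$. Put
$$\lambda=\frac1{\Gamma T},\qquad \kappa=\frac{c_-\lambda}{400c_+}.$$
Choose disjoint nonempty sets of *signal rows* and *alarm rows*. Define two examples, both with $x=\mathbf 1$ and $q=2$.

- The *signal example* has $y=1$, and $v$ spreads total weight $\lambda$ evenly over the signal rows.
- The *alarm example* has $y=0$, and $v$ spreads total weight 1 evenly over the alarm rows.

**Lemma A.1 (Two loss curves).** Suppose that:

- (a) The signal and alarm examples each have weight at least $1/8$ in $\mathcal L$. Every other readout has $\|v\|_1\le\kappa$ and vanishes on the signal rows.
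- (b) In the first $\lceil T/8\rceil$ batches, the fractions of signal examples are positive and within a factor 2 of one another.
- (c) For some $\beta\in\{0,1\}$ and all $\eta>0$, the output of the alarm example at $W_T$ is $\beta c_T\eta n$.

Then some rate has positive gain. All acceptable rates exceed $1/n$ if $\beta=0$ (quiet), and all are below $1/n$ if $\beta=1$ (loud). If $\Lambda$ exceeds a constant depending on $c_\pm$, an acceptable rate can be chosen from knowledge of $\beta$ alone.

*Proof.* Write $\tau=\eta n$. Throughout the run, the output of an example has modulus at most $\|v\|_1c_+\tau T$. Thus the signal output $f_t$ satisfies $|f_t|\le c_+\tau/\Gamma$. The outputs of the other examples in (a) have modulus at most $c_-\tau/(400\Gamma)$.

Moving an output from 0 by a distance $z$ lowers its loss by at most $2z$. If $z\le1$, it raises the loss by at most $3z$. Hence, for all $\tau>0$,
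$$\operatorname{gain}\le\frac{2c_+\tau}{\Gamma}-\frac{\beta c_-^2\tau^2}{8}.\tag{1}$$

Now let $\tau\le\Gamma/(2c_+)$. Then $|f_t|\le1/2$, so all gradients on the signal rows are nonpositive. Therefore $f_t$ is nondecreasing and lies in $[0,1/2]$. By (b), the first $\lceil T/8\rceil$ gradients are within a factor 4 of one another, so $f_T\ge c_-\tau/(8\Gamma)$. Since $1-(1-f_T)^2\ge f_T$ and $\frac1{64}-\frac3{400}\ge\frac1{128}$,
$$\operatorname{gain}\ge\frac{c_-\tau}{128\,\Gamma}-\beta c_+^2\tau^2 .\tag{2}$$
This is positive for small $\tau$.

If $\beta=0$, the choice $\tau=\Gamma/(2c_+)$ gains at least $c_-/(256c_+)$. By (1), an acceptable rate then has $n\hat\eta\ge c_-\Gamma/(512c_+^2\Lambda^2)>1$.

If $\beta=1$, positive gain requires $\tau<16c_+/(c_-^2\Gamma)$. An acceptable rate then has $n\hat\eta<16c_+\Lambda/(c_-^2\Gamma)<1$.

For the last claim, note that the gain never exceeds 1. The choice of $\tau$ above therefore achieves a constant fraction of the best gain when $\beta=0$. When $\beta=1$, the best gain is $O(\Gamma^{-2})$ by (1), and $\tau=c_-/(256c_+^2\Gamma)$ gains $\Omega(\Gamma^{-2})$ by (2). ∎

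### A.2 Fixed Dataset: Proof of Theorem 4.2

We use the following theorem [21, 22]. If Alice and Bob hold subsets of an $m$-element set, deciding whether the subsets intersect with error at most $1/3$ requires $\Omega(m)$ bits of communication, even with shared randomness.

Let $T'=\lfloor(T-1)/4\rfloor\ge T/8$ and $k=\min\{bT',n/4\}$. Take a universe of $k$ segments, each of size $n/4$. Encode a membership bit $A$ of Alice and a membership bit $B$ of Bob as
$$(2A-1,\,2A-1,\,1,\,1)\qquad\text{and}\qquad(2B-1,\,1,\,2B-1,\,1).$$
The inner product of these vectors is $4AB$, and the entries of Bob's vector sum to $4B$. Concatenating over segment $i$ gives $x_i^A,x_i^B\in\{\pm1\}^n$. If the sets are disjoint on that segment, then $\langle x_i^A,x_i^B\rangle=0$. Otherwise both $\langle x_i^A,x_i^B\rangle$ and $\langle x_i^B,\mathbf 1\rangle$ are positive.

Reserve $n/4$ signal rows, $n/4$ alarm rows, $k$ storage rows and $k$ flag rows. Let $e_i$ and $e_i'$ be the unit vectors of storage row $i$ and flag row $i$. The dataset has $q=2$ throughout and consists, in order, of:

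1. $T-1-3T'\ge T'$ batches of signal examples;
2. $T'$ batches of alarm examples;
3. $T'$ batches containing Alice's $k$ examples $(x,v,y)=(x_i^A,\kappa e_i,1)$;
4. $T'$ batches containing Bob's $k$ examples $(x_i^B,\kappa(e_i+e_i')/2,0)$;
5. one batch of examples with $x=\mathbf 1$, $y=0$, and $v$ equal to $\kappa/n$ on the flag and alarm rows and zero elsewhere.

Unused positions have $v=0$ and $y=0$.

Fix any $\eta>0$. Before Bob's $i$th example, storage row $i$ receives exactly one nonzero gradient, which is a negative multiple of $x_i^A$. By Assumption 4.1, the row is then a positive multiple of $x_i^A$. Bob's $i$th residual is therefore positive if the sets meet in segment $i$, and zero otherwise. After step $T-1$, flag row $i$ is a negative multiple of $x_i^B$ in the first case and zero in the second.

The alarm rows have received only zero gradients up to this point. The residual in the last batch is thus negative if the sets intersect, and zero otherwise. So Lemma A.1 applies, with $\beta$ the indicator of intersection.

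Alice and Bob can simulate the tuner by exchanging its state at most $2p$ times. Comparing $\hat\eta$ with $1/n$ then decides disjointness. Hence $ps=\Omega(kn)=\Omega(n\min\{bT,n\})$. ∎

### A.3 Fresh Data: The Chain of Keys

**Parameters.** Under the hypotheses of Theorem 4.4, set
$$H=2\Big\lfloor\frac n{4T}\Big\rfloor,\qquad h=H-2,\qquad R=hn+1,\qquad \varepsilon=\sqrt{n^9/b},$$
$$L=\lceil b/n^{16}\rceil,\qquad S=n^2,\qquad D=\lceil\log_2N\rceil+4,\qquad\delta=48\,\varepsilon S .$$
For large $n$ we have $\sqrt n\le n/(3T)\le h\le n/4$, $TH\le n/2$, $N\le L^T$ and $D\le T\log_2b$. Since also $L\le2b/n^{16}$,
$$D\log_2n\le\frac h{30},\qquad ps\le\frac{hn}{30},\qquad\delta\sqrt{LS}\le\frac{68}{\sqrt n}.\tag{3}$$

**Keys.** Reserve $T$ blocks of $H$ rows. Block $T$ forms the alarm rows, and the rows outside all blocks are the signal rows. A task is indexed by a bit $\beta$ and by keys $K_1,\dots,K_{T-1}\in\{\pm1\}^{h\times n}$.

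For $j<T$, form $M_j\in\{\pm1\}^{H\times n}$ by appending the rows $(1,1,\dots,1)$ and $(-1,1,\dots,1)$ to $K_j$. The matrix $M_T$ is all ones if $\beta=1$. If $\beta=0$, its first $H/2$ rows are $+1$ and its other rows are $-1$.

**Seeds and examples.** Each example is a function of a seed $\omega$. Under a reference law $\nu$, the seed gives the signal example with probability $1/3$ and the alarm example with probability $1/3$. Otherwise it consists of independent uniform variables
$$j\in[T],\quad x\in\{\pm1\}^n,\quad a\in\{-1,0,1\}^h,\quad w\in\{\pm1\}^H,\quad u_1\in\{-R,\dots,R\},\quad u_2\in\{-1,0,1\}.$$
We call $j$ the *level*, and write $u=u_1+u_2$ and $\kappa'=\kappa/n^2$. The example has input $x$ and exponent $q=1$. Its readout and label are as follows.

- At level 1, $v$ equals $\kappa'w$ on block 1, and $y=1$.
- At level $j\ge2$, $v$ equals $\kappa'(a,\,ux_1/2,\,-ux_1/2)$ on block $j-1$ and $\kappa'w$ on block $j$, and $y=0$.

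All other entries of $v$ vanish, so $\|v\|_1\le\kappa$. The map from seeds to examples does not depend on the task.

**The distribution.** Define the masks
$$\psi_1=1,\qquad\psi_j=-\sin\Big(\tfrac{2\pi}3\big(a^\top K_{j-1}x+u\big)\Big)\quad(j\ge2).$$
For $M\in\mathbb C^{H\times n}$, let
$$g_j^M(\omega)=\mathbf 1\{\text{level}=j\}\;\psi_j\;\frac{w^\top Mx}{Hn}.$$
This has mean zero under $\nu$, by the symmetry of $w$. Let $\nu_j$ be the probability law with density $1+\varepsilon\sum_{i\le j}g_i^{M_i}$ with respect to $\nu$. The task $\mathcal D$ is the law of the example under $\nu_T$.

**Lemma A.2 (FFT follows the chain).** For every task, with probability $1-e^{-\Omega(n)}$ over the batches, the following holds for all $\eta>0$ and $t\le T$: block $t$ of $W_t$ equals $c_t\eta M_t$. With the same probability, the hypotheses of Lemma A.1 hold.

*Proof.* Put $\chi_1=-1$, and $\chi_t=\operatorname{sign}(a^\top K_{t-1}x+u)$ for $t\ge2$. For integers $k\ge0$,
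$$F(k):=\sum_{i=1}^k\sin(2\pi i/3)=\tfrac{\sqrt3}2\,\mathbf 1\{k\equiv1\bmod 3\}.$$

Fix $t\ge2$, $a$ and $x$, and let $z=a^\top K_{t-1}x+u_2$, so that $|z|\le R$. Summing $-\chi_t\psi_t$ over $u_1$ gives $F(R+z)+F(R-z)$. The average of this over $u_2$ is $1/\sqrt3$. Thus the average of $\chi_t\psi_t$ over $u$ is $-\gamma_t$, where
$$\gamma_t=\frac1{\sqrt3\,(2R+1)}.$$
This value does not depend on $a$ or $x$. For $t=1$ the same holds with $\gamma_1=1$.

Under $\nu$ at a given level, $w$ is independent of $(a,x,u)$, and both $w$ and $x$ are centered with identity covariance. Therefore
$$\mathbb E_{\nu_T}\big[\mathbf 1\{\text{level}=t\}\,\chi_t\,wx^\top\big]=-\frac{\varepsilon\gamma_t}{3THn}\,M_t .\tag{4}$$

Every entry of (4) has modulus at least $\varepsilon/(3n^4)$. By Hoeffding's inequality, the corresponding average over batch $t$ has the same sign, except with probability $e^{-b\varepsilon^2/(18n^8)}=e^{-n/18}$. Take a union bound over the at most $n^2$ entries of all blocks. Also require that the signal fraction of every batch lie in $[1/4,1/2]$. The resulting event has probability $1-e^{-\Omega(n)}$ and does not depend on $\eta$.

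On this event we argue by induction. Suppose that, before step $t$, blocks $t,\dots,T$ have received only zero gradients, and that block $t-1$ equals $c_{t-1}\eta M_{t-1}$ if $t>1$. At step $t$:

- Signal examples and examples of level below $t$ do not touch blocks $t,\dots,T$.
- Alarm examples and examples of level above $t$ have zero residual.
- A level-$t$ example has residual $-1$ if $t=1$, and $\kappa'c_{t-1}\eta\,(a^\top K_{t-1}x+u)$ otherwise. In both cases its sign is $\chi_t$.

Hence the gradient on block $t$ has sign $-M_t$, and later blocks again receive zero gradient. Item 2 of Assumption 4.1 completes the induction. The case $t=T$ gives hypothesis (c) of Lemma A.1. Hypothesis (a) holds by construction, and (b) is part of the event. ∎

### A.4 Auxiliary Lemmas

The first lemma shows that a mask is almost uncorrelated with any bounded low-degree function of its key.

**Lemma A.3 (Masks).** Let $K$ be uniform in $\{\pm1\}^{h\times n}$, and let $\omega$ have law $\nu$ conditioned on one level. Let $F(\omega,K)\in[-1,1]$ be, for each $\omega$, a polynomial of degree at most $D$ in $K$. Then
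$$\Pr_K\Big[\big|\mathbb E_\omega\,F(\omega,K)\sin\big(\tfrac{2\pi}3(a^\top Kx+u)\big)\big|>2^{-h/4}\Big]\le2^{-hn/8}.$$

*Proof.* Write $e(z)=e^{2\pi\mathrm iz/3}$ and $Y(K)=\mathbb E_\omega[F\,e(a^\top Kx+u)]$. The quantity to bound is $|\operatorname{Im}Y|\le|Y|$.

Let $k=n/2$, which is even. Expanding with $k$ independent seeds gives
$$|Y|^k=\mathbb E_{\omega_1,\dots,\omega_k}\big[G(K)\,e(\langle Z,K\rangle)\big],\qquad Z=\sum_{i=1}^k\pm\,a^{(i)}x^{(i)\top}\in\mathbb F_3^{h\times n}.$$
Here $G$ depends on the seeds, has degree at most $kD$, and satisfies $|G|\le1$.

The multilinear expansion of $G$ has at most $(hn+1)^{kD}$ monomials, each with a coefficient of modulus at most 1. When we average a monomial times $e(\langle Z,K\rangle)$ over $K$, every nonzero entry of $Z$ outside the monomial contributes a factor $|\cos(2\pi/3)|=1/2$. Let $\|Z\|_0$ count the nonzero entries. Since $2(hn+1)\le n^2$,
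$$\mathbb E_K|Y|^k\le n^{2kD}\,\mathbb E\,2^{-\|Z\|_0}.$$

Condition on $x^{(1)},\dots,x^{(k)}$, and let $\rho$ be their rank over $\mathbb F_3$. The rows of $Z$ are independent and uniform on the span of these vectors. On some set of $\rho$ coordinates they are therefore uniform on $\mathbb F_3^\rho$. This gives $\mathbb E\,2^{-\|Z\|_0}\le\mathbb E\,(2/3)^{h\rho}$.

A subspace of dimension $d$ contains at most $2^d$ sign vectors. So each new $x^{(i)}$ fails to increase the rank with conditional probability at most $2^{-n/2}\le(2/3)^h$. It follows that
$$\mathbb E_K|Y|^k\le\big(2n^{2D}(2/3)^h\big)^k\le2^{-hk/2},$$
where the last step uses (3) and large $h$. Markov's inequality gives the bound $2^{-hk/4}=2^{-hn/8}$. ∎

**Lemma A.4 (Conditioned products).** Let $d_1,\dots,d_L$ be complex martingale differences with $|d_i|\le\delta$. For every event $E$ of probability at least $e^{-S}$,
$$\mathbb E\Big[\,\Big|\prod_i(1+d_i)-1\Big|\;\Big|\;E\Big]=O(\delta\sqrt{LS})=O(n^{-1/2}).$$

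*Proof.* Let $\theta=\delta\sqrt L$ and $Y=|\sum_id_i|$. Since $|\log(1+d)-d|\le|d|^2$ for $|d|\le1/2$, the quantity being averaged is at most $e^{Y+\theta^2}-1$.

Azuma's inequality for the real and imaginary parts gives $\Pr[Y>y\mid E]\le4e^{S-y^2/(4\theta^2)}$. For $y\ge\theta\sqrt{8S}$, this is at most $4e^{-y^2/(8\theta^2)}$. Hence
$$\mathbb E[e^Y-1\mid E]\le e^{\theta\sqrt{8S}}-1+4\int_0^\infty e^{\,y-y^2/(8\theta^2)}\,dy=O(\theta\sqrt S).$$
The claim follows from (3). ∎

### A.5 Small Programs Cannot Follow the Chain

A *program* has at most $2^{hn/30}$ states. At time $t\in[N]$ it reads a seed $\omega$ and moves from state $\sigma$ to state $\sigma'$ with probability $A_t(\sigma,\omega;\sigma')\ge e^{-S}$. The program does not depend on the keys.

Its transition matrices under $\nu_j$ are
$$P_t^j=\mathbb E_{\nu_j}A_t(\cdot,\omega;\cdot),\qquad P^j_{t_0,t_1}=P^j_{t_0+1}\cdots P^j_{t_1}.$$
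We call $(t_0,t_1]\subseteq(0,N]$ a *window*. On a nonempty window, all entries of $P^j_{t_0,t_1}$ are at least $e^{-S}$. All matrix inequalities and absolute values below are entrywise.

**Proposition A.5.** For every program, all but a $2^{-n}$ fraction of the key sequences satisfy, for both values of $\beta$,
$$\big|P^T_{0,N}-P^{T-1}_{0,N}\big|\le O(n^{-1/2})\,P^{T-1}_{0,N}.$$

*Proof.* Call $M\in\mathbb C^{H\times n}$ *admissible* if its entries have modulus at most 2. Define
$$P_t^{j,M}=P_t^{j-1}+\varepsilon\,\mathbb E_\nu\big[g_j^MA_t\big],$$
and define $P^{j,M}_{t_0,t_1}$ as the product over a window. These matrices have unit row sums. They depend only on $M$ and $K_1,\dots,K_{j-1}$, and they satisfy $P^{j,0}=P^{j-1}$ and $P^{j,M_j}=P^j$.

Consider two statements about $K_1,\dots,K_{j-1}$. Each is required to hold for all admissible $M$.

- **Short($j$):** $|P^{j,M}-P^{j-1}|\le\delta\,P^{j-1}$ on all windows of length at most $L^{j-1}$.
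- **Long($j$):** $|P^{j,M}-P^{j-1}|\le Cn^{-1/2}P^{j-1}$ on all windows of length at most $L^j$.

Here $C$ is the absolute constant from Lemma A.4, and $Cn^{-1/2}\le1/2$ for large $n$. Short(1) holds because $|g_1^M|\le2$. Our goal is Long($T$).

**Step 1: Short($j$) implies Long($j$).** Split a nonempty window into at most $L$ nonempty pieces of length at most $L^{j-1}$. Run the program under $\nu_{j-1}$ from a state $\sigma_0$, and let $X_0,X_1,\dots$ be its states at the endpoints of the pieces. On piece $i$, put
$$d_i=\frac{P^{j,M}(X_{i-1},X_i)}{P^{j-1}(X_{i-1},X_i)}-1.$$
Short($j$) gives $|d_i|\le\delta$. The unit row sums make the $d_i$ martingale differences. On the whole window,
$$\frac{P^{j,M}(\sigma_0,m)}{P^{j-1}(\sigma_0,m)}=\mathbb E\Big[\prod_i(1+d_i)\;\Big|\;\text{the final state is }m\Big].$$
The conditioning event has probability at least $e^{-S}$, so Lemma A.4 applies.

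In Steps 2–4, fix $j<T$ and keys $K_1,\dots,K_{j-1}$ satisfying Long($j$). We prove Short($j+1$) for almost all $K_j$. Write $Q=P^{j-1}$ and $P=P^j$, and note that $Q$ does not depend on $K_j$. All windows in these steps have length at most $L^j$, so
$$\tfrac12Q\le P\le\tfrac32Q.\tag{5}$$

**Step 2: The final state remembers few seeds.** For a window $(t-1,t_1]$ and states $\sigma,m$, define
$$\phi^M(\omega)=\sum_{\sigma'}A_t(\sigma,\omega;\sigma')\,P^{j,M}_{t,t_1}(\sigma',m),\qquad\phi=\phi^0 .$$
The mean of $\phi$ under $\nu_{j-1}$ is $\bar\phi=Q_{t-1,t_1}(\sigma,m)$. Call $\omega$ *heavy* if $\phi(\omega)>8\bar\phi$, and *light* otherwise. This classification does not depend on $K_j$. Put
$$B_{t,t_1}(\sigma,m)=\mathbb E_{\nu_{j-1}}\big[\phi\,\mathbf 1\{\text{heavy}\}\big].$$
We claim that
$$\sum_{t=t_0+1}^{t_1}Q_{t_0,t-1}\,B_{t,t_1}\le S\,Q_{t_0,t_1}.\tag{6}$$

Run the program under $\nu_{j-1}$ from $\sigma_0$ at time $t_0$, and condition on reaching $m$ at time $t_1$. The conditioned law of the seeds and states has relative entropy $\log(1/Q_{t_0,t_1}(\sigma_0,m))\le S$ with respect to the original law.

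Under the conditioned law, the state at time $t-1$ is $\sigma$ with probability
$$\frac{Q_{t_0,t-1}(\sigma_0,\sigma)\,\bar\phi}{Q_{t_0,t_1}(\sigma_0,m)}.$$
Given any past that ends in $\sigma$, the next seed has density $f=\phi/\bar\phi$ with respect to $\nu_{j-1}$. Its relative entropy is
$$\mathbb E[f\log f-f+1]\ge\mathbb E\big[f\,\mathbf 1\{f>8\}\big]=B_{t,t_1}(\sigma,m)/\bar\phi .$$
The inequality holds because the integrand on the left is nonnegative, and is at least $f$ when $f>8$. The chain rule for relative entropy now gives (6).

**Step 3: Light seeds reveal almost nothing about the next level.** Fix $t,t_1,\sigma,m$ and an entry $(i,l)\in[H]\times[n]$. Consider
$$J=\mathbb E_\nu\big[\mathbf 1\{\text{level}=j+1\}\,\psi_{j+1}\,w_ix_l\,\phi^{M_j}\big].$$
The laws $\nu$ and $\nu_{j-1}$ agree on level $j+1$, and $|\phi^{M_j}|\le2\phi$. So heavy seeds contribute at most $2B_{t,t_1}(\sigma,m)$ to $|J|$.

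For light seeds, consider the polynomial $z\mapsto\phi^{zM_j}(\omega)$. By Long($j$), its modulus is at most $2\phi(\omega)$ on $|z|\le2$, for every value of $K_j$. By Cauchy's estimate, its coefficient of $z^d$ has modulus at most $2^{1-d}\phi(\omega)$. That coefficient is a real polynomial of degree at most $d$ in $K_j$.

Truncate at degree $D$ and set $z=1$. On light seeds, the truncated polynomial is bounded by $32\bar\phi$, and the truncation error is at most $16\cdot2^{-D}\bar\phi\le\bar\phi/N$.

Apply Lemma A.3 to the truncated polynomial multiplied by $w_ix_l\mathbf 1\{\text{light}\}/(32\bar\phi)$. By (3), $32\cdot2^{-h/4}\le1/N$. Hence, except with probability $2^{-hn/8}$ over $K_j$,
$$|J|\le2B_{t,t_1}(\sigma,m)+2\bar\phi/N .$$

There are at most $N^2\,2^{hn/15}\,n^2$ choices of $(t,t_1,\sigma,m,i,l)$. So this bound holds for all of them, except with probability $N^2n^22^{-hn/20}\le2^{-n}/T$. This union bound is where we use the limit on the number of states.

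For such a key $K_j$ and any admissible $M$, let $\Delta_t=P_t^{j+1,M}-P_t$. Each entry of $\Delta_tP_{t,t_1}$ is a combination of the quantities $J$ with coefficients $\varepsilon M_{il}/(Hn)$. Therefore
$$|\Delta_tP_{t,t_1}|\le4\varepsilon\big(B_{t,t_1}+Q_{t-1,t_1}/N\big).\tag{7}$$

**Step 4: Short($j+1$) holds.** Fix $t_0$ and induct on $t_1$, starting from the empty window. Telescoping the products gives
$$P^{j+1,M}_{t_0,t_1}-P_{t_0,t_1}=\sum_{t=t_0+1}^{t_1}P^{j+1,M}_{t_0,t-1}\,\Delta_t\,P_{t,t_1}.$$
The induction hypothesis and (5) give $|P^{j+1,M}_{t_0,t-1}|\le(1+\delta)P_{t_0,t-1}\le3Q_{t_0,t-1}$. Using (7), then (6), and then (5),
$$\big|P^{j+1,M}_{t_0,t_1}-P_{t_0,t_1}\big|\le12\varepsilon(S+1)\,Q_{t_0,t_1}\le48\,\varepsilon S\,P_{t_0,t_1}=\delta\,P_{t_0,t_1}.$$

The constant $\delta$ is the same at every level. Iterating Steps 1–4 therefore gives Long($T$), except with probability $2^{-n}$. Since $N\le L^T$ and both choices of $M_T$ are admissible, the proposition follows. ∎

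### A.6 Fresh Data: Proofs of the Main Statements

**Proof of Theorem 4.4.** Fix the tuner's random bits, and let $m_0$ be its initial state. Build a machine with $2^{ps}$ states that applies the update rules of the $p$ passes in parallel, one in each coordinate. The tuner ends its passes in states $m_1,\dots,m_p$ exactly when this machine moves from $(m_0,\dots,m_{p-1})$ to $(m_1,\dots,m_p)$.

Modify the machine so that, at each step, it jumps to a uniform state with probability $2^{-ps}/(nN)$. Every one-step probability is now at least $4^{-ps}/(nN)\ge e^{-S}$. By (3), the modified machine is a program in the sense of Section A.5. The modification changes each $N$-step probability by at most $2^{-ps}/n$. Summed over all tuples $(m_1,\dots,m_p)$, the change is at most $1/n$.

Apply Proposition A.5 and sum its entrywise bound over these tuples. For all but a $2^{-n}$ fraction of the keys, the laws of $(m_1,\dots,m_p)$ under $\nu_T$ and under $\nu_{T-1}$ have $\ell^1$ distance at most
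$$\frac2n+O(n^{-1/2})\Big(1+\frac1n\Big)=O(n^{-1/2}).$$

The law $\nu_{T-1}$ does not depend on $\beta$. Averaging over the keys and the random bits, the test "$\hat\eta<1/n$" therefore predicts $\beta$ with probability at most $\frac12+O(n^{-1/2})$.

By Lemmas A.1 and A.2, an acceptable output predicts $\beta$ correctly, outside an event of probability $e^{-\Omega(n)}$. A union bound finishes the proof. It does not require independence between the tuner's examples and the FFT batches. ∎

**Proof of Proposition 4.5.** By Lemmas A.1 and A.2, it suffices to find $\beta$, and the last row of $M_T$ determines $\beta$. One FFT run finds $M_T$ by Lemma A.2. This proves part 1.

For part 2, we recover entry $(i,l)$ of $M_j$ recursively. Draw $b$ fresh examples and return the sign of the average of
$$\mathbf 1\{\text{level}=j\}\,\psi_j\,w_ix_l .$$
The seed variables needed here can be read from the example. When $j\ge2$, compute each value of $\psi_j$ by recovering the entries of $K_{j-1}$ one at a time, with fresh examples, and accumulating $a^\top K_{j-1}x$.

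The average of $\psi_j^2$ over $u$ is $1$ for $j=1$ and $1/2$ otherwise. As in (4), the statistic therefore has a mean of sign $(M_j)_{il}$ and modulus at least $\varepsilon/(3n^2)$. With correct masks, Hoeffding's inequality bounds the error probability of one call by $e^{-n^5/18}$.

If $N_j$ bounds the number of examples used by a level-$j$ call, we may take $N_0=0$ and $N_j=b(1+n^2N_{j-1})$. Thus $N_T\le(2bn^2)^T\le2^n$. This also bounds the number of calls, so all of them are correct with probability $1-o(1)$. Each of the $T$ levels of the recursion stores one seed and a few integer counters, which takes $O(n)$ bits. ∎
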